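\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\co}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The error rate of balanced permutations, with simultaneous false discovery bounds for all effect sizes in location models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation methods give simultaneous confidence bounds for the false discovery proportion (FDP), but the effects under study contaminate their reference distribution.
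Balanced permutations remove this contamination.
They do not form a group, however, and they are anti-conservative.
The best published guarantee is roughly twice the nominal level.
Here their worst-case error rate is determined, over all test statistics and all invariant distributions.
We consider sign-flipping of one sample and permutation of two equal groups, where the total sample size $n$ is a sufficiently large multiple of four.
For all levels $e^{-cn}\leq\alpha\leq 0.1$, the worst-case rate is $\alpha\exp\{\Theta(\rho)\}$, where $\rho=\log(1/\alpha)\log(n/\alpha)/n$ and the constants are universal but not explicit.
If $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt n)$, the relative excess is asymptotic to $2\rho$.
The proof rests on a counting version of the Frankl--R\"odl theorem, with an exponent of optimal order.
In a location model with invariant errors, we obtain FDP bounds with error rate $\alpha\exp\{O(\rho)\}$ that are simultaneous over cut-offs, sets of hypotheses and null values.
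Thus margins and directions of effects may be chosen post hoc.
No conditions on moments, on the number of variables or on their dependence are needed.
\end{abstract}

\section{Introduction}

A researcher who reports a list of discoveries would like to know what fraction of the list is false. This fraction is the false discovery proportion (FDP). Confidence bounds for it are most useful when they hold for many lists at once, since the list can then be chosen after seeing the data \citep{gw,gs}. Permutations make it possible to adapt such bounds to the unknown dependence between the variables. This approach is due to \citet{meinshausen} and was given an exact, general form by \citet{hsg}. It has been developed further by \citet{bnr}, \citet{notip} and \citet{pari}.

These methods permute data that contain the effects of interest. A permuted labelling is usually correlated with the true one, so part of every effect leaks into the reference distribution. This can cost power \citep{koning}. The iterative method of \citet{hsg} reduces the influence of the false hypotheses, at the price of a combinatorial search. The leak also means that the reference distribution changes when the null values change. Hence the bounds do not directly say how many selected effects are positive, or exceed a margin chosen post hoc.

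There is a simple way to stop the leak. One uses only \emph{balanced} permutations, for which each new group consists of half of the cases and half of the controls. A shift between the groups then cancels exactly. Unfortunately these permutations do not form a group, and the usual proof of validity \citep{hg} does not apply. \citet{sko} showed that the resulting tests can be strongly anti-conservative, especially at small levels.

Several responses exist. The randomized correction of \citet{rbct} restores validity for any set of permutations, but it composes permutations and so loses the balance. \citet{kh} and \citet{koning} use subgroups in which all elements except the identity are balanced. These are exact, but with $n$ observations they have at most $n$ elements, so they cannot be used at levels below $1/n$. For the original balanced test, \citet[Section 3.3.2]{br} obtain a bound that is essentially twice the nominal level. It involves the largest number of mutually balanced permutations, which is again at most $n$.

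In the present paper the worst-case error rate of balanced permutations is determined. We treat the one-sample design and the design with two equal groups, with $n$ a sufficiently large multiple of four. For $e^{-cn}\leq\alpha\leq0.1$, the worst case over all statistics and all invariant distributions is
\[
\alpha\exp\Big\{\Theta\Big(\frac{\log(1/\alpha)\log(n/\alpha)}{n}\Big)\Big\}.
\]
At a fixed level the excess is therefore of order $(\log n)/n$, whatever the dimension of the data. Within the stated range, the ratio of the worst-case to the nominal level tends to one if and only if $\log(1/\alpha)=o(\sqrt n)$. When this holds and $\alpha\to0$, the constant in the exponent tends to $2$.

The mathematical problem is to count orthogonal pairs in two sets of sign vectors, each of density $e^{-L}$. For $L$ below $\sqrt n$ we use hypercontractivity, following the treatment of the sphere by \citet{kr}. Beyond $\sqrt n$ that argument gives no lower bound. \citet{fr} showed that orthogonal pairs exist up to $L=cn$, subject to parity, and counted them up to factors $e^{\varepsilon n}$. \citet{ry} bounded their proportion from above by $O(n^{-1/2})$. We show that for $L\leq cn$, subject to parity, the proportion is at least $n^{-1/2}\exp\{-O(1+L^2/n)\}$. The order of this exponent is optimal. To our knowledge this bound is new.

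As an application, we construct FDP bounds in location models that are simultaneous over all null values. They are based on one envelope, which does not depend on the true effects. Earlier finite-sample confidence regions from sign-flipped residuals concern seminorms and related convex functions of the estimation error \citep{abr,zinovev}. The number of errors above a threshold is not such a function. The bootstrap FDP bounds of \citet{dtn} are asymptotic, and \citet{median} controls the median of the FDP for directional and equivalence hypotheses.

Section \ref{secproc} defines the procedures and states the main theorem. It is proved in Section \ref{secmod} for moderate levels and in Section \ref{secsmall} for small levels. Section \ref{seceffect} contains the bounds for all effect sizes.

\section{Balanced procedures}\label{secproc}

\subsection{Setting and notation}

The data form an $n\times m$ matrix $X$, with one row per observation. Hypotheses $H_1,\dots,H_m$ have \emph{p}-values $P_i(X)$, and $\N$ indexes the true ones. For $t$ in a fixed set $\co\subseteq[0,1]$ of cut-offs, let
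\[
R(t)=\#\{i:P_i(X)\leq t\},\qquad V(t)=\#\{i\in\N:P_i(X)\leq t\}.
\]
Inequalities between functions on $\co$ are meant pointwise. A random function $B$ is a \emph{confidence envelope} with error rate at most $\alpha$ if $\PP(V\leq B)\geq1-\alpha$. Dividing by $R(t)$ gives simultaneous bounds for the FDP.

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Constants in $O(\cdot)$ are universal too. Throughout, $n$ is a multiple of four and exceeds a universal constant $n_0$. For a level $\alpha\in(0,1/10]$ we write
\[
\ell=\log(1/\alpha),\qquad \Lambda=\log(n/\alpha),\qquad \rho=\ell\Lambda/n.
\]
All events are assumed to be measurable.

\subsection{Permutation framework}

A design consists of a vector $s\in\{-1,1\}^n$ and a group $G$ of $n\times n$ matrices. In the \emph{one-sample design}, $s=(1,\dots,1)^\top$ and $G$ consists of the diagonal sign matrices. In the \emph{two-sample design}, $s$ has $n/2$ entries of each sign and $G$ consists of the permutation matrices. All results hold for both designs.

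\begin{definition}
A transformation $g\in G$ is balanced if $s^\top gs=0$. The set of balanced transformations is $G_0$. We let $g_2,\dots,g_w$ be independent uniform draws from $G_0$, independent of the data.
\end{definition}

Let $Y$ be a random element of any space on which $G$ acts. We call $Y$ \emph{invariant} if $gY$ is distributed as $Y$ for every $g\in G$. For a real statistic $T$, the exhaustive and the random balanced \emph{p}-value are
\[
p=\frac{\#\{g\in G_0:T(gY)\geq T(Y)\}}{\#G_0},\qquad
p_w=\frac{1+\#\{2\leq j\leq w:T(g_jY)\geq T(Y)\}}{w}.
\]
Let $\beta(u)$ and $\beta_w(u)$ be the suprema of $\PP(p\leq u)$ and $\PP(p_w\leq u)$ over all invariant $Y$ and all $T$.

\begin{theorem}\label{main}
Consider either design, with $n\geq n_0$ a multiple of four.
\begin{enumerate}
\item[(i)] If $e^{-cn}\leq\alpha\leq1/10$, then
\[
\alpha e^{c\rho}\leq\beta(\alpha)\leq\alpha e^{C\rho},
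\]
and $\beta_w(\alpha)\leq\alpha e^{C\rho}$ for every $w$.
\item[(ii)] If $n\to\infty$, $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt n)$, then $\beta(\alpha)=\alpha\{1+(2+o(1))\rho\}$.
\end{enumerate}
\end{theorem}

Divisibility by four is needed. If $n\equiv2\pmod 4$, the two-sample design has no balanced permutations. In the one-sample design every balanced flip then reverses the product of the signs of the observations. With that product as the statistic, $p=0$ with probability $1/2$.

\subsection{Balanced confidence envelope}

As in \citet{hsg}, let $\mathbb B$ be a totally ordered family of candidate envelopes, fixed in advance. Let $w\geq1/\alpha$. Given functions $F^2,\dots,F^w$ on $\co$, define
\begin{equation}\label{env}
\widehat B=\min\big\{B\in\mathbb B:\ \#\{2\leq j\leq w:F^j\leq B\}\geq(1-\alpha)w\big\}.
\end{equation}
Minima of this kind are assumed to exist.

\begin{proposition}\label{propenv}
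Let $Y$ be invariant and independent of $g_2,\dots,g_w$, and let $F(Y)$ be a function on $\co$ determined by $Y$. If $F^j\geq F(g_jY)$ for all $j$, then $\PP\{F(Y)\leq\widehat B\}\geq1-\beta_w(\alpha)$.
\end{proposition}

\begin{proof}
Let $\mathcal V(Y)=\{B\in\mathbb B:F(Y)\not\leq B\}$. These sets are nested, because $\mathbb B$ is totally ordered. Put $T(Y)=\#\{g\in G:\mathcal V(gY)\subseteq\mathcal V(Y)\}$. Then $T(gY)\geq T(Y)$ if and only if $\mathcal V(gY)\supseteq\mathcal V(Y)$. Suppose that $F(Y)\not\leq\widehat B$. Every $j$ with $T(g_jY)\geq T(Y)$ then has $F^j\not\leq\widehat B$. There are at most $\alpha w-1$ such $j$, so $p_w\leq\alpha$.
\end{proof}

For ordinary FDP bounds we need only the usual invariance assumption.

\begin{assumption}\label{inv}
The law of the array $(P_i(gX):i\in\N,\ g\in G)$ does not change when $X$ is replaced by $hX$, for any $h\in G$.
\end{assumption}

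Take this array as $Y$, and take $F^j(t)=\#\{i:P_i(g_jX)\leq t\}$. Under Assumption \ref{inv} and the conditions of Theorem \ref{main}(i), $\widehat B$ is then a confidence envelope with error rate at most $\alpha e^{C\rho}$. The same holds if the counts $F^j$ are restricted to $\N$. The iterative method of \citet{hsg} can only fail when that restricted envelope fails, so it inherits the bound.

\section{Error rate at moderate levels}\label{secmod}

\subsection{Introduction}

We first reduce the problem to one about sign vectors. Let $G^+=G$ in the two-sample design. In the one-sample design, let $G^+$ be the subgroup that flips an even number of signs. In both cases $G_0\subseteq G^+$.

An invariant $Y$ is distributed as $hY$, with $h$ independent and uniform on $G^+$. Given $Y$, the statistic is a function $\tau(h)=T(hY)$ on $G^+$. Conversely, every function $\tau$ occurs: take $Y$ uniform on $G$, and extend $\tau$ to the other coset, if there is one, by translation. Hence $\beta(u)$ is a maximum over functions $\tau$ on $G^+$.

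The \emph{label} of $h$ is $h^\top s$. It is uniform on a set $\X\subset\{-1,1\}^n$. In the one-sample design $\X$ consists of the vectors with an even number of minus signs, and in the two-sample design of those with exactly $n/2$. Thus $\#\X\geq2^n/n$, and all inner products within $\X$ are multiples of four. The element $h'h^{-1}$ is balanced exactly when $h$ and $h'$ have orthogonal labels. We then call $h$ and $h'$, and also their labels, \emph{neighbours}. Let $Kf(h)$ be the average of $f$ over the neighbours of $h$. Functions on $\X$ are also viewed as functions on $G^+$.

Masses and densities refer to the uniform distribution on $G^+$ or $\X$. For distributions $\mu,\nu$ on $\X$, define
\[
\kappa(\mu,\nu)=\frac{\PP_{\mu\otimes\nu}(\ip xy=0)}{\PP_{\rm unif\otimes unif}(\ip xy=0)}.
\]
A \emph{weight} is a function with values in $[0,1]$, and its mass is its mean. After normalization, a weight $f$ of mass $a$ induces a distribution $\mu_f$ of the label, with density at most $1/a$. All elements have equally many neighbours. So if $f'$ has mass $b$, then
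\begin{equation}\label{kid}
b^{-1}\,\EE(f'\,Kf)=a\,\kappa(\mu_f,\mu_{f'}).
\end{equation}

\begin{lemma}\label{order}
If $a,b>0$ and $a+b\leq\beta(u)$, there are $\mu,\nu$ with densities at most $1/a$ and $1/b$ such that $a\,\kappa(\mu,\nu)\leq u$.
\end{lemma}

\begin{proof}
Take a maximizing $\tau$ and sort the set $\{p\leq u\}$ by decreasing $\tau$. Let $f$ be the first mass $a$ and $f'$ the next mass $b$, splitting elements if necessary. If $f'(h)>0$, then $\tau\geq\tau(h)$ on the support of $f$, so $Kf(h)\leq p(h)\leq u$. Now apply \eqref{kid}.
\end{proof}

For the lower bounds we need to turn weights into sets.

\begin{lemma}\label{round}
Let $f,f'$ be weights on $\X$ with $f+f'\leq1$. They can be replaced by indicators of disjoint subsets of their supports, in such a way that the two masses and all values of $Kf$ and $Kf'$ change by at most $2^{-n/8}$.
\end{lemma}

\begin{proof}
Independently for each $x$, put $x$ in the first set with probability $f(x)$ and in the second with probability $f'(x)$. Each label has at least $\binom{n/2}{n/4}^2\geq2^{n/2}$ neighbours. By Hoeffding's inequality, each of the at most $2^{n+2}$ requirements fails with probability at most $2\exp(-2^{1+n/4})$.
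\end{proof}

\subsection{The distribution of an inner product}

Let $\pi_N(v)=2^{-N}\binom{N}{(N+v)/2}$ be the probability that $N$ fair signs sum to $v$. In the next lemma $N$ need not be a multiple of four.

\begin{lemma}\label{local}
Let $x,y$ be independent vectors in $\{-1,1\}^N$, each with all point probabilities at most $e^L2^{-N}$, where $L\geq1$. Let $W=\ip xy$. Then $|\EE W^2-N|\leq CL^2$. Suppose also that $L\leq c\sqrt N$, and that $W\equiv v\pmod4$ almost surely for an integer $v$ with $|v|\leq\sqrt N$. Then
\[
\PP(W=v)=2\pi_N(v)\{1+O(L/\sqrt N)\}.
\]
If $v=0$, then more precisely
\[
\PP(W=0)=2\pi_N(0)\Big\{1-\frac{\EE W^2-N}{2(N-1)}+O(L^4/N^2)\Big\}.
\]
\end{lemma}

\begin{proof}
Put $z_i=x_iy_i$ and let $e_d$ be the $d$th elementary symmetric polynomial. With $\chi_S(x)=\prod_{i\in S}x_i$, define
\[
\gamma_d=\EE e_d(z)=\sum_{\#S=d}\EE\chi_S(x)\,\EE\chi_S(y).
\]
Let $\phi\leq e^L$ be the density of $x$ on the whole cube. The hypercontractive inequality \citep[Chapter 9]{odonnell} gives, for $0\leq r\leq1$,
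\[
\sum_Sr^{\#S}\{\EE\chi_S(x)\}^2\leq\|\phi\|_{1+r}^2\leq e^{2rL}.
\]
The same holds for $y$. Use Cauchy--Schwarz, first with $r=\min(1,d/L)$ and then with $r=1$. This yields
\begin{equation}\label{gam}
|\gamma_d|\leq e^{2d}\max(1,L/d)^d\quad(d\geq1),\qquad\sum_d|\gamma_d|\leq e^{2L}.
\end{equation}
The first claim follows, since $\gamma_2=(\EE W^2-N)/2$.

Fix a sign vector $z^\circ$ with sum $v$ and put $\lambda_d=e_d(z^\circ)/\binom Nd$. The indicator of $\sum_iz_i=v$ has Fourier expansion $\pi_N(v)\sum_d\lambda_de_d(z)$. Hence
\[
\PP(W=v)=\pi_N(v)\sum_{d=0}^N\lambda_d\gamma_d .
\]
The congruence implies $\prod_iz_i=\prod_iz_i^\circ$. So the terms with indices $d$ and $N-d$ are equal, and it suffices to study $d\leq N/2$. The term $d=0$ is $1$.

For complex $\omega$ we have $|\prod_i(1+\omega z_i^\circ)|\leq\exp(|v\omega|+N|\omega|^2/2)$. Cauchy's estimate on $|\omega|=\sqrt{d/N}$, together with $\binom Nd\geq(N/d)^d$, gives $|\lambda_d|\leq(e^3d/N)^{d/2}$. By \eqref{gam},
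\[
|\lambda_d\gamma_d|\leq(e^7L^2/N)^{d/2}+(e^7d/N)^{d/2}.
\]
So the terms $1\leq d\leq3$ are $O(L/\sqrt N)$, and the terms $4\leq d\leq e^{-9}N$ sum to $O(L^4/N^2)$. For $e^{-9}N<d\leq N/2$, Parseval's identity gives $\binom Nd\lambda_d^2\leq1/\pi_N(v)=O(\sqrt N)$. These $\lambda_d$ are thus exponentially small in $N$. By \eqref{gam} they contribute $O(N^{-2})$. Finally, if $v=0$, then $\lambda_1=\lambda_3=0$ and $\lambda_2=-1/(N-1)$.
\end{proof}

For a distribution $\mu$ on $\X$, let $M_\mu=\EE_\mu xx^\top-I$. This matrix has zero diagonal, so under $\mu\otimes\nu$ we have $\EE W^2-n=\tr(M_\mu M_\nu)$. Write $M_\mu=M_\mu^+-M_\mu^-$ for the decomposition into positive and negative spectral parts, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{lemma}\label{second}
If $\mu$ has density at most $e^L$ on $\X$, then
\[
\|M_\mu^+\|_F\leq2L+C\log(2+L),\qquad\|M_\mu^-\|_F^2\leq C(L+\log n).
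\]
\end{lemma}

\begin{proof}
We first show that for $x$ uniform on $\X$ and all $t\in\mathbb R^n$,
\begin{equation}\label{subg}
\EE e^{\ip tx}\leq Ce^{|t|^2/2}.
\end{equation}
In the one-sample design this holds with $C=2$. In the two-sample design the left side equals $\pi_n(0)^{-1}\PP_t(\sum_ix_i=0)\prod_i\cosh t_i$, where under $\PP_t$ the signs are independent with means $\tanh t_i$. If $|t_i|\leq1$ for at least $n/2$ indices, Fourier inversion bounds this probability by
\[
\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{\sin^2\varphi}{\cosh^21}\Big)^{n/4}d\varphi=O(n^{-1/2}).
\]
Otherwise $\prod_i\cosh t_i\leq e^{|t|^2/2-n/40}$. In both cases \eqref{subg} follows.

Let $A$ be symmetric with eigenvalues in $[0,1)$. Averaging \eqref{subg} over a centred Gaussian $t$ with covariance $A$ gives $\EE e^{x^\top Ax/2}\leq C\det(I-A)^{-1/2}$. By Jensen's inequality and the density bound,
\[
\EE_\mu x^\top Ax\leq2L+C-\log\det(I-A).
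\]
Let $\sigma_i$ be the positive eigenvalues of $M_\mu$. Give $A$ the eigenvalues $\sigma_i/(1+\sigma_i)$ on the corresponding eigenvectors, and zero elsewhere. We obtain $\sum_i\psi(\sigma_i)\leq2L+C$, with $\psi(\sigma)=\sigma-\log(1+\sigma)$. As $\psi(\sigma)/\sigma^2$ is decreasing, $\psi(\|M_\mu^+\|_F)\leq\sum_i\psi(\sigma_i)$. This proves the first bound.

Now let $A=M_\mu^-$, which has operator norm at most $1$. For independent fair signs, the Hanson--Wright inequality \citep{rv}, in its exponential moment form, gives
\[
\log\EE\exp\{r(\tr A-x^\top Ax)\}\leq Cr^2\|A\|_F^2\qquad(0\leq r\leq c).
\]
The density of $\mu$ on the whole cube is at most $ne^L$, and $\EE_\mu(\tr A-x^\top Ax)=\|A\|_F^2$. Jensen's inequality gives $r\|A\|_F^2\leq L+\log n+Cr^2\|A\|_F^2$. Take for $r$ a small constant.
\end{proof}

\subsection{Upper bound}

In the rest of this section we assume $\Lambda\leq c_0\sqrt n$, for a small universal $c_0$. Apply Lemma \ref{local} with $L=3\Lambda$ to the numerator and the denominator of $\kappa$. In the denominator, $\EE W^2-n$ is $0$ or $n/(n-1)$. Hence, whenever $\mu$ and $\nu$ have densities at most $n^2/\alpha$,
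\begin{equation}\label{kexp}
\Big|\kappa(\mu,\nu)-1+\frac{\tr(M_\mu M_\nu)}{2n}\Big|\leq\frac\delta2,
\qquad \kappa(\mu,\nu)=1+O(\Lambda^2/n).
\end{equation}
Here $\delta=C_0(1/n+\Lambda^4/n^2)$, for a universal $C_0\geq1$. Considering $\ell\geq\log n$ and $\ell<\log n$ separately, we find
\[
\frac\delta\rho\leq C_0\Big(\frac1{\log n}+\frac{2\Lambda^2}n+\frac{8\log^3n}n\Big).
\]
So $\rho$ and $\delta/\rho$ can be made smaller than any given constant by the choice of $c_0$ and $n_0$. In case (ii) of Theorem \ref{main}, both tend to zero.

We claim that
\begin{equation}\label{upmod}
\beta(u)\leq u+C\rho(u+\alpha)\qquad\text{for all }u\in[0,1].
\end{equation}
Put $b=\alpha/n$ and $a=\beta(u)-b$. If $a<b$ the claim is clear. Otherwise take $\mu,\nu$ from Lemma \ref{order}, and let $\ell'=-\log\min(a,\alpha)\in[\ell,\Lambda]$. The trace of a product of two positive semidefinite matrices is non-negative. So by Lemma \ref{second},
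\begin{align*}
\tr(M_\mu M_\nu)&\leq\|M_\mu^+\|_F\|M_\nu^+\|_F+\|M_\mu^-\|_F\|M_\nu^-\|_F\\
&\leq\{2\ell'+C\log(2+\ell')\}\{2\Lambda+C\log(2+\Lambda)\}+C\Lambda.
\end{align*}
By \eqref{kexp}, $1-\kappa\leq C\ell'\Lambda/n$. Also $a\ell'\leq\ell\max(a,\alpha)$, because $a\log(1/a)$ increases on $(0,\alpha]$. Therefore $u\geq a\kappa\geq a-C\rho(a+\alpha)$, which implies \eqref{upmod}.

In case (ii), take $u=\alpha$. If $a\geq\alpha$, then $\ell'=\ell\to\infty$, and the same display gives $1-\kappa\leq(2+o(1))\rho$. Since $b=o(\alpha\rho)$, we conclude that $\beta(\alpha)\leq\alpha\{1+(2+o(1))\rho\}$. This also holds if $a<\alpha$.

\subsection{Lower bound}

Let $Z(x)=\ip xs/\sqrt n$ and $\zeta_\mu=\EE_\mu Z^2-1$. Suppose that the density of $\mu$ depends only on $|Z|$. Then, for every $\nu$,
\begin{equation}\label{trlow}
\tr(M_\mu M_\nu)\geq\zeta_\mu\zeta_\nu\qquad\text{provided that }\zeta_\mu,\zeta_\nu\geq0.
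\end{equation}
Indeed, in the one-sample design $M_\mu=\zeta_\mu(ss^\top-I)/(n-1)$, so the trace is $n\zeta_\mu\zeta_\nu/(n-1)$. In the two-sample design, $\EE_\mu xx^\top$ has eigenvalue $0$ on the constant vector and $1+\zeta_\mu$ on $s$. By symmetry it has eigenvalue $(n-1-\zeta_\mu)/(n-2)$ on their orthogonal complement. The trace is then
\[
\zeta_\mu\zeta_\nu+1+(1-\zeta_\mu)(1-\zeta_\nu)/(n-2),
\]
and \eqref{trlow} follows from $\zeta_\mu,\zeta_\nu\in[0,n-1]$.

For $x$ uniform on $\X$, let $\zeta(u)$ be the largest number with $\PP\{Z^2-1\geq\zeta(u)\}\geq u$. The variable $Z$ lies on a lattice of span $4/\sqrt n$. At lattice points $z=O(n^{1/4})$, Stirling's formula shows that $\PP(Z=z)$ is of exact order $n^{-1/2}e^{-z^2/2}$. By the central limit theorem, $\zeta(1/5)\geq1/2$ for large $n$. Consequently, for $e^{-3\sqrt n}\leq u\leq1/5$,
\begin{equation}\label{quant}
\zeta(u)\geq c\log(1/u),\qquad\text{and}\qquad\zeta(u)\geq(2-o(1))\log(1/u)\ \text{ as }u\to0.
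\end{equation}
Put $\varepsilon=\eta\rho$ for a constant $\eta>0$. Then $\log\{1/(\alpha\varepsilon)\}=(1-o(1))\Lambda$ as $n\to\infty$. By \eqref{quant}, the inequality
\begin{equation}\label{eps}
\varepsilon\leq\zeta(2\alpha)\zeta(\alpha\varepsilon)/(2n)
\end{equation}
holds for a small universal $\eta$. In case (ii) it holds eventually for any fixed $\eta<2$.

Sort $\X$ by decreasing $|Z|$, treating tied points equally. Let the weight $f'$ be the first mass $\alpha\varepsilon$, and let $f$ be the next mass $\alpha(1-\delta)$. Both are supported where $Z^2-1\geq\zeta(2\alpha)>0$. Let $S$ be any set of mass at least $\alpha/n^2$. By \eqref{kid}, \eqref{kexp}, \eqref{trlow} and \eqref{eps}, we have the following.
\begin{itemize}
\item If $S$ lies in the support of $f$, the average of $Kf$ over $S$ is at most $\alpha(1-\delta)(1+\delta/2)$.
\item If $S$ lies in the support of $f'$, the average of $K(f+f')$ over $S$ is at most $\alpha(1-\delta+\varepsilon)(1-\varepsilon+\delta/2)$.
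\end{itemize}
Both bounds are at most $\alpha(1-\delta/4)$. Hence, within each support, the points where the function concerned exceeds $\alpha(1-\delta/4)$ have mass below $\alpha/n^2$. Set the corresponding weight to zero at those points, which can only decrease $Kf$ and $Kf'$. Then use Lemma \ref{round} to obtain sets $A$ and $A'$. The rounding error is $o(\alpha/n)$.

Let $\tau$ be $2$ on $A$, $1$ on $A'$ and $0$ elsewhere. Then $p=K1_A\leq\alpha$ on $A$, and $p=K1_{A\cup A'}\leq\alpha$ on $A'$. Therefore
\[
\beta(\alpha)\geq\alpha(1+\eta\rho-2\delta).
\]
As $\delta/\rho$ is small, this proves the lower bound of Theorem \ref{main}(i) for $\Lambda\leq c_0\sqrt n$. It also completes the proof of (ii).

\section{Error rate at small levels}\label{secsmall}

\subsection{Counting orthogonal pairs}

When $L$ is large compared with $\sqrt n$, the Fourier terms in Lemma \ref{local} can be large and nearly cancel. A different argument is needed.

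\begin{theorem}\label{count}
Let $n\geq n_0$ and $0\leq D\leq cn$. Let $x,y$ be independent vectors in $\{-1,1\}^n$, whose joint point probabilities are at most $2^{D-2n}$. If $\ip xy\equiv0\pmod4$ almost surely, then
\[
\PP(\ip xy=0)\geq n^{-1/2}\exp\{-C(1+D^2/n)\}.
\]
\end{theorem}

The proof repeatedly halves the dimension, while keeping the entropy deficit per coordinate nearly constant. The costs of the successive steps then decrease geometrically, up to a polynomial factor.

Call $(x,y,v)$ an \emph{$(N,Q)$-instance} if $x,y$ are independent in $\{-1,1\}^N$ with joint point probabilities at most $2^{QN-2N}$, and $v$ is an integer with $|v|\leq QN$ and $\ip xy\equiv v\pmod4$ almost surely. Let $\Phi(N,Q)$ be the infimum of $\PP(\ip xy=v)$ over all such instances. In an instance, $x$ and $y$ each have point probabilities at most $2^{QN-N}$. So by Lemma \ref{local} there is a universal $c_1\in(0,1)$ such that, for large $N$,
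\begin{equation}\label{base1}
\Phi(N,Q)\geq cN^{-1/2}\qquad\text{if }Q^2N<c_1.
\end{equation}

\begin{lemma}\label{step}
There is a universal $c_2>0$ with the following property. Suppose that $Q^2N\geq c_1$, $0<\varepsilon\leq1/4$ and $0<Q\leq c_2\varepsilon^2$. Put $N'=\lfloor(1-\varepsilon)N/2\rfloor$. Then
\[
\Phi(N,Q)\geq\exp(-CQ^2N/\varepsilon)\,\Phi\big(N',(1+6\varepsilon)Q\big).
\]
\end{lemma}

The proof conditions on $x$ at one side of a block of coordinates and on $y$ at the other side. This device is known from direct sum arguments in communication complexity \citep[e.g.][]{bbcr}.

\begin{proof}
Take an $(N,Q)$-instance. Write $W=\ip xy$ and $W_J=\sum_{i\in J}x_iy_i$. If $c_2$ is small, then $N$, $QN$ and $\varepsilon N$ are all large, since $QN\geq c_1/Q$.

\emph{Step 1: choosing blocks.} Partition the coordinates uniformly at random into $J_0,J_1,J_2$, of sizes $N^\circ=N-2N'\geq\varepsilon N$, $N'$ and $N'$. Consider the event
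\[
\mathcal E=\big\{|v-(W-W_{J_j})|\leq QN'\text{ for }j=1,2\big\}.
\]
By Lemma \ref{local} and $Q^2N\geq c_1$, we have $\EE W^2\leq CQ^2N^2$. So $|W|\leq CQN$ with probability at least $1/2$. Fix such a pair $(x,y)$. The probability that $(W_{J_1},W_{J_2})=(v_1,v_2)$ is
\[
\pi_{N'}(v_1)\,\pi_{N'}(v_2)\,\pi_{N^\circ}(W-v_1-v_2)\big/\pi_N(W).
\]
The event $\mathcal E$ allows at least $(QN'-1)^2\geq cN$ pairs $(v_1,v_2)$ with $v_1\equiv v_2\equiv N'\pmod 2$. For these, the three arguments in the numerator are $O(QN)$, and hence are attainable values. For attainable $z$, Stirling's formula gives $(2k)^{-1/2}e^{-z^2/k}\leq\pi_k(z)\leq k^{-1/2}$. Thus each pair has probability at least $cN^{-1}\exp(-CQ^2N/\varepsilon)$.

Constant factors can be absorbed in the exponent, since $Q^2N\geq c_1$. By averaging, we can therefore fix a partition for which
\[
\PP(\mathcal E)\geq5\cdot2^{-t},\qquad t=C_1Q^2N/\varepsilon,
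\]
with $C_1$ universal. From now on only $x$ and $y$ are random.

\emph{Step 2: splitting the deficit.} Put $L_1=\emptyset$, $R_1=J_0\cup J_2$, $L_2=J_1$ and $R_2=J_0$. For each $j$, the sets $L_j,J_j,R_j$ partition the coordinates. Define
\[
\iota_j=-\log_2\PP(x_{J_j}\mid x_{L_j}),\qquad\iota'_j=-\log_2\PP(y_{J_j}\mid y_{R_j}),
\]
where probability mass functions are evaluated at the realized values. By the chain rule,
\[
\iota_1+\iota_2+\iota_1'+\iota_2'=-\log_2\big\{\PP(x_{J_1\cup J_2})\,\PP(y)/\PP(y_{J_0})\big\}.
\]
The numerator is at most $2^{N^\circ+QN-2N}$. Except with probability at most $2^{-t}$, the denominator is at least $2^{-N^\circ-t}$. In that case the sum is at least $4N'-QN-t$, so for at least one $j$,
\begin{equation}\label{half}
\iota_j+\iota'_j\geq2N'-(QN+t)/2.
\end{equation}

\emph{Step 3: conditioning.} Define the summary
\[
U_j=\big(W_{L_j},\,W_{R_j},\,\min(\lfloor\iota_j\rfloor,N),\,\min(\lfloor\iota_j'\rfloor,N)\big).
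\]
It takes at most $N^5$ values. A \emph{$j$-cell} is a level set of $(x_{L_j},y_{R_j},U_j)$. Once $x_{L_j}$ and $y_{R_j}$ are fixed, each entry of $U_j$ is a function of $x$ alone or of $y$ alone. So every cell is a product set, and $x$ and $y$ remain independent given the cell. Call a $j$-cell \emph{good} if
\begin{enumerate}
\item[(a)] $v'=v-W_{L_j}-W_{R_j}$ satisfies $|v'|\leq QN'$;
\item[(b)] the last two entries of $U_j$ sum to at least $2N'-(QN+t)/2-2$;
\item[(c)] $\PP(U_j\mid x_{L_j},y_{R_j})\geq2^{-t}N^{-5}$.
\end{enumerate}
On $\mathcal E$, (a) holds for both $j$. Inequality \eqref{half} implies (b). For each $j$, (c) fails with probability at most $2^{-t}$. Hence $(x,y)$ lies in some good cell with probability at least $2\cdot2^{-t}$. Fix a $j$ whose good cells have total probability at least $2^{-t}$.

Given a good $j$-cell, each possible value of $(x_{J_j},y_{J_j})$ has probability at most
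\[
\frac{2^{-\iota_j-\iota_j'}}{\PP(U_j\mid x_{L_j},y_{R_j})}\leq2^{D'-2N'},\qquad D'=\tfrac12(QN+3t+4+10\log_2N).
\]
For small $c_2$ we have $3t\leq\varepsilon QN/2$. Also $\varepsilon QN\geq c_2^{-1/2}c_1^{3/4}N^{1/4}$, so $4+10\log_2N\leq\varepsilon QN/2$. Since $N'\geq(1-2\varepsilon)N/2$, it follows that
\[
D'\leq(1+\varepsilon)QN/2\leq(1+6\varepsilon)QN'.
\]
Moreover $W_{J_j}\equiv v'\pmod4$ on the cell. So, given the cell, $(x_{J_j},y_{J_j},v')$ is an $(N',(1+6\varepsilon)Q)$-instance. On the cell, $W_{J_j}=v'$ means $W=v$. Summing over the good cells proves the lemma.
\end{proof}

The recursion ends either at \eqref{base1} or at the next lemma. We use the two-family theorem of \citet{fr}, in the following form. There is an $\varepsilon_0>0$ such that, for large $N$ and every integer $i\in[N/5,3N/10]$, any two families $\mathcal A,\mathcal A'$ of subsets of $\{1,\dots,N\}$ with $\#\mathcal A\,\#\mathcal A'>(4-\varepsilon_0)^N$ contain sets $A\in\mathcal A$ and $A'\in\mathcal A'$ with $\#(A\cap A')=i$.

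\begin{lemma}\label{base2}
If $Q\leq c$ and $N\geq C$, then $\Phi(N,Q)\geq4^{-N-1}$.
\end{lemma}

\begin{proof}
Keep the values of $x$ that have probability at least $2^{-N-1}$. They carry at least half of the probability. Among them, keep those with the most common number $k$ of minus signs. Do the same for $y$, obtaining $k'$. The product of the sizes of the two families is at least $2^{(2-Q)N}/\{4(N+1)^2\}$. For small $Q$ and large $N$, this exceeds $(4-\varepsilon_0)^N$, and it forces $k$ and $k'$ to be within $N/100$ of $N/2$.

A pair with $i$ common minus signs has inner product $N-2k-2k'+4i$. By the congruence, the target $v$ corresponds to an integer $i$. It lies in $[N/5,3N/10]$, since $|v|\leq QN$. So some retained pair has inner product $v$, and this pair has probability at least $4^{-N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Increasing $D$ if necessary, assume $D\geq\sqrt n$. Put $q=D/n$, which we may take to be below any given universal constant. Start from $(N_0,Q_0)=(n,q)$ and set
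\[
\varepsilon_k=(k+2)^{-2},\qquad N_{k+1}=\lfloor(1-\varepsilon_k)N_k/2\rfloor,\qquad Q_{k+1}=(1+6\varepsilon_k)Q_k.
\]
Then $N_k\leq2^{-k}n$ and $Q_k\leq e^4q$. Stop at the first index $k^*$ for which $Q_k^2N_k<c_1$ or $N_k\leq q^2n$. Note that $k^*\geq1$.

For $k<k^*$ we have $k<2\log_2(1/q)$, so $Q_k\leq c_2\varepsilon_k^2$ if $q$ is small. Thus Lemma \ref{step} applies at each step. The total cost in the exponent is at most
\[
Cq^2n\sum_{k\geq0}2^{-k}(k+2)^2=O(q^2n).
\]
The final dimension is large, since $N_{k^*}\geq N_{k^*-1}/4\geq c/q^2$. If the first stopping condition holds, \eqref{base1} gives $\Phi(N_{k^*},Q_{k^*})\geq cn^{-1/2}$. If the second holds, Lemma \ref{base2} gives $\Phi(N_{k^*},Q_{k^*})\geq4^{-q^2n-1}$. As $q^2n=D^2/n$, the theorem follows.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{main}}

Suppose that $\Lambda>c_0\sqrt n$ and $\alpha\geq e^{-cn}$. Then $\ell\geq\Lambda/2$, so $\rho$ is bounded away from zero and is of the same order as $\ell^2/n$ and $\Lambda^2/n$.

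\emph{Upper bound.} Let $u\in[0,1]$ with $\beta(u)\geq\alpha$. Apply Lemma \ref{order} with $a=b=\beta(u)/2$. The resulting pair satisfies the conditions of Theorem \ref{count} with $D=2\log_2(2n/\alpha)$. The denominator of $\kappa$ is $O(n^{-1/2})$ by Lemma \ref{local}. Hence $\kappa\geq e^{-C\rho}$ and $\beta(u)\leq2ue^{C\rho}$. Combining this with \eqref{upmod} and enlarging $C$, we obtain, for every $\alpha$ in the range of the theorem,
\begin{equation}\label{lin}
\beta(u)\leq u+(e^{C\rho}-1)(u+\alpha)\qquad\text{for all }u\in[0,1].
\end{equation}
At $u=\alpha$ the right side is at most $\alpha e^{2C\rho}$.

\emph{Random transformations.} Let $k=\lfloor\alpha w\rfloor$. If $k=0$, then $p_w>\alpha$ always. Otherwise let $U$ be the $k$th smallest of $w-1$ independent uniform variables, independent of $Y$. Given $Y$, the count in $p_w$ is binomial with parameters $w-1$ and $p$. So
\[
\PP(p_w\leq\alpha)=\PP(p<U)\leq\EE\beta(U).
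\]
Since $\EE U=k/w\leq\alpha$ and the bound \eqref{lin} is affine and increasing in $u$, we get $\beta_w(\alpha)\leq\alpha e^{2C\rho}$. This argument covers the moderate levels as well.

\emph{Lower bound.} We may assume $\ell\leq n/20$. Put $r=\lfloor\ell/2\rfloor$ and $A=\{x\in\X:x_1=\dots=x_r\}$. Let $a$ be the mass of $A$. The function $K1_A$ has a constant value $a'$ on $A$. In the one-sample and the two-sample design respectively,
\[
(a,a')=\Big(2^{1-r},\ 2\prod_{i=0}^{r-1}\frac{n/2-i}{n-i}\Big),\qquad
(a,a')=\Big(2\prod_{i=0}^{r-1}\frac{n/2-i}{n-i},\ 2\prod_{i=0}^{r-1}\frac{n/4-i}{n/2-i}\Big).
\]
In both cases $a'\geq3^{-r}\geq\alpha$ and
\begin{equation}\label{sharp}
a'/a\leq\prod_{i=0}^{r-1}(1-i/n)\leq\exp\{-r(r-1)/(2n)\}.
\end{equation}
Apply Lemma \ref{round} to the weight $(1-1/n)(\alpha/a')1_A$, and let $\tau$ be the indicator of the resulting set. The rounding error is below $\alpha/n$, so $p\leq\alpha$ on this set. Its mass is at least $(1-2/n)\alpha a/a'\geq\alpha e^{c\rho}$. This completes the proof. \qed

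\medskip
For $\mu$ uniform on $A$ we have $\kappa(\mu,\mu)=a'/a$. So \eqref{sharp} also shows that the order $D^2/n$ in Theorem \ref{count} cannot be improved.

\section{Bounds for all effect sizes}\label{seceffect}

\subsection{An envelope from the residuals}

We now consider the location model
\begin{equation}\label{model}
X=\mathbf 1\xi^\top+s\theta^\top+E,\qquad E\text{ invariant}.
\end{equation}
Here $\theta\in\mathbb R^m$ contains the effects, and $\xi$ is a nuisance intercept, equal to zero in the one-sample design. Invariance holds, for example, if the rows of $E$ are independent and centrally symmetric (one sample) or independent and identically distributed (two samples). No effect needs to be zero.

For a column $v\in\mathbb R^n$, let $\|v\|$ be its Euclidean norm, taken after centring in the two-sample design. The \emph{p}-value of the two-sided t-test is a non-increasing function $P(v)$ of $|s^\top v|/\|v\|$, where $0/0=0$. We allow any such function. We also allow the \emph{unstudentized} case, where $P(v)$ is a non-increasing function of $|s^\top v|$. With $X_i$ the $i$th column, define the marginal intervals
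\[
I_i(t)=\{\vartheta\in\mathbb R:P(X_i-\vartheta s)>t\}.
\]
Put $\widehat E_i=X_i-(s^\top X_i/n)s$, and compute $\widehat B$ in \eqref{env} from
\[
F^j(t)=\#\{i:P(g_j\widehat E_i)\leq t\}.
\]

\begin{theorem}\label{effects}
Assume \eqref{model} in either design, with $n\geq n_0$ a multiple of four and $e^{-cn}\leq\alpha\leq1/10$. The envelope $\widehat B$ does not depend on $\theta$ or $\xi$. With probability at least $1-\alpha e^{C\rho}$,
\begin{equation}\label{fcp}
\#\{i:\theta_i\notin I_i(t)\}\leq\widehat B(t)\qquad\text{for all }t\in\co.
\end{equation}
On the same event, for all $S\subseteq\{1,\dots,m\}$ and all null regions $\Theta_1,\dots,\Theta_m\subseteq\mathbb R$,
\begin{equation}\label{posthoc}
\#\{i\in S:\theta_i\in\Theta_i\}\leq\min_{t\in\co}\Big[\widehat B(t)+\#\{i\in S:I_i(t)\cap\Theta_i\neq\emptyset\}\Big].
\end{equation}
\end{theorem}

\begin{proof}
We have $\widehat E_i=\xi_i\mathbf 1+E_i-(s^\top E_i/n)s$. In the two-sample design $P$ is unaffected by adding a constant to a column. This gives the first claim. It also shows that the left side of \eqref{fcp} is $F(E)(t)=\#\{i:P(E_i)\leq t\}$. For balanced $g$,
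\[
s^\top g\widehat E_i=s^\top gE_i,\qquad\|g\widehat E_i\|=\|\widehat E_i\|\leq\|E_i\|=\|gE_i\|.
\]
Hence $P(g\widehat E_i)\leq P(gE_i)$, so $F^j\geq F(g_jE)$. Now \eqref{fcp} follows from Proposition \ref{propenv} and Theorem \ref{main}. Finally, if $\theta_i\in\Theta_i$, then either $I_i(t)$ meets $\Theta_i$ or $\theta_i\notin I_i(t)$. This gives \eqref{posthoc}.
\end{proof}

Dividing \eqref{posthoc} by $\#S$ bounds the FDP. The choice $\Theta_i=\{0\}$ gives bounds of the usual type. Half-lines give bounds for the number of sign errors, or for the number of effects below a margin. Complements of intervals give bounds for equivalence claims. The set, the cut-off, the margins and the directions may all depend on the data, and $\widehat B$ is computed only once.

Small levels arise when separate envelopes are wanted for $k$ prespecified sets of variables, such as pathways or brain regions. Compute each at level $\alpha/k$, with $\alpha$ fixed. By Theorem \ref{effects}, the overall error rate is at most $\alpha+o(1)$ if $\log k=o(\sqrt n)$. A subgroup of balanced transformations could be used in the same construction and would be exact, but it requires $k\leq\alpha n$.

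\subsection{Comparison with an oracle}

An oracle who observes $E$ could use the whole group $G^+$. Let $B^*_u$ be the smallest candidate with $F(hE)\leq B^*_u$ for at least a fraction $1-u$ of $h\in G^+$. Let $B^{\rm bal}$ be the smallest candidate that lies above at least a fraction $1-\alpha$ of the residual curves, when all of $G_0$ is used.

\begin{proposition}
Assume \eqref{model}, with unstudentized statistics, $n\geq n_0$ a multiple of four, $\alpha\leq1/10$ and $\Lambda\leq c\sqrt n$. Put $\varepsilon=C\Lambda^2/n$. With probability at least $1-2\alpha/n$,
\[
B^*_{\alpha(1+\varepsilon)}\leq B^{\rm bal}\leq B^*_{\alpha(1-\varepsilon)}.
\]
\end{proposition}

\begin{proof}
The residual curves now equal $F(gE)$, $g\in G_0$. Replace $E$ by $hE$ with $h$ uniform on $G^+$, and condition on $E$. The oracle envelopes do not depend on $h$. For a candidate $B$, let $A_B=\{h':F(h'E)\not\leq B\}$. These sets are nested, and $B^{\rm bal}\leq B$ if and only if $K1_{A_B}(h)\leq\alpha$.

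For $B=B^*_{\alpha(1-\varepsilon)}$, choose a weight $f\geq1_{A_B}$ of mass $\alpha(1-\varepsilon)$. The upper inequality can only fail on $\{Kf>\alpha\}$. Next let $A$ be the smallest set $A_B$ of mass above $\alpha(1+\varepsilon)$. If there is none, the lower inequality is trivial. Otherwise choose a weight $f'\leq1_A$ of mass $\alpha(1+\varepsilon)$. The lower inequality can only fail on $\{Kf'\leq\alpha\}$. If either exceptional set had mass at least $\alpha/n$, averaging over it with \eqref{kid} would contradict $\kappa=1+O(\Lambda^2/n)$ in \eqref{kexp}, for $C$ large.
\end{proof}

With t-tests there is one further, conservative difference. The resampled ratios $|s^\top v|/\|v\|$ for variable $i$ exceed those of the oracle by the factor $\|E_i\|/\|\widehat E_i\|=(1+T_i^2/d)^{1/2}$. Here $T_i$ is the t-statistic at the true value of $\theta_i$, and $d$ is its number of degrees of freedom.

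\section{Discussion}

Balanced permutations have long served as the standard example of what goes wrong without a group. Theorem \ref{main} shows how much can go wrong in the two designs considered. At a fixed level, no statistic and no dependence structure can raise the error rate by more than order $(\log n)/n$. The worst-case inflation factor stays away from one only when $\log(1/\alpha)$ is at least of order $\sqrt n$. This agrees with the finding of \citet{sko} that the problem is most severe for small \emph{p}-values.

The results have limitations. Apart from the constant $2$ in Theorem \ref{main}(ii), the constants are not explicit. The theorem therefore does not supply a numerical correction for a given small sample, and we have not studied small samples by simulation. For such samples at ordinary levels, a balanced subgroup remains a good choice when one of sufficient size exists. The envelope of Section \ref{seceffect} counts all $m$ variables, so it does not gain from a small proportion of true hypotheses. It also needs the location model for every variable, which is more than Assumption \ref{inv} asks.

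Two questions are left open. The first is whether the constant $2$ remains correct for $\sqrt n\ll\log(1/\alpha)\ll n$. The second is whether the same rate holds for unequal groups and for factorial designs.

\begin{thebibliography}{99}

\bibitem[Andreella et~al.(2023)]{pari}
Andreella, A., Hemerik, J., Finos, L., Weeda, W. and Goeman, J. (2023). Permutation-based true discovery proportions for functional magnetic resonance imaging cluster analysis. \emph{Statistics in Medicine} 42, 2311--2340.

\bibitem[Arlot et~al.(2010)]{abr}
Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Annals of Statistics} 38, 51--82.

\bibitem[Barak et~al.(2013)]{bbcr}
Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. \emph{SIAM Journal on Computing} 42, 1327--1363.

\bibitem[Barber and Ramdas(2026)]{br}
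Barber, R.~F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

\bibitem[Blain et~al.(2022)]{notip}
Blain, A., Thirion, B. and Neuvial, P. (2022). Notip: Non-parametric true discovery proportion control for brain imaging. \emph{NeuroImage} 260, 119492.

\bibitem[Blanchard et~al.(2020)]{bnr}
Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Annals of Statistics} 48, 1281--1303.

\bibitem[Davenport et~al.(2022)]{dtn}
Davenport, S., Thirion, B. and Neuvial, P. (2022). FDP control in multivariate linear models using the bootstrap. arXiv:2208.13724.

\bibitem[Frankl and R\"odl(1987)]{fr}
Frankl, P. and R\"odl, V. (1987). Forbidden intersections. \emph{Transactions of the American Mathematical Society} 300, 259--286.

\bibitem[Genovese and Wasserman(2006)]{gw}
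Genovese, C.~R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{Journal of the American Statistical Association} 101, 1408--1417.

\bibitem[Goeman and Solari(2011)]{gs}
Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statistical Science} 26, 584--597.

\bibitem[Hemerik(2025)]{median}
Hemerik, J. (2025). Nonparametric methods controlling the median of the false discovery proportion. arXiv:2501.16985.

\bibitem[Hemerik and Goeman(2018)]{hg}
Hemerik, J. and Goeman, J. (2018). Exact testing with random permutations. \emph{Test} 27, 811--825.

\bibitem[Hemerik et~al.(2019)]{hsg}
Hemerik, J., Solari, A. and Goeman, J.~J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. \emph{Biometrika} 106, 635--649.

\bibitem[Klartag and Regev(2011)]{kr}
Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proceedings of the 43rd ACM Symposium on Theory of Computing}, 31--40.

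\bibitem[Koning(2024)]{koning}
Koning, N.~W. (2024). More power by using fewer permutations. \emph{Biometrika} 111, 1405--1412.

\bibitem[Koning and Hemerik(2024)]{kh}
Koning, N.~W. and Hemerik, J. (2024). More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika} 111, 441--458.

\bibitem[Meinshausen(2006)]{meinshausen}
Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. \emph{Scandinavian Journal of Statistics} 33, 227--237.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Ramdas et~al.(2023)]{rbct}
Ramdas, A., Barber, R.~F., Cand\`es, E.~J. and Tibshirani, R.~J. (2023). Permutation tests using arbitrary permutation distributions. \emph{Sankhy\=a A} 85, 1156--1177.

\bibitem[Rao and Yehudayoff(2022)]{ry}
Rao, A. and Yehudayoff, A. (2022). Anticoncentration and the exact gap-Hamming problem. \emph{SIAM Journal on Discrete Mathematics} 36, 1071--1092.

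\bibitem[Rudelson and Vershynin(2013)]{rv}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

\bibitem[Southworth et~al.(2009)]{sko}
Southworth, L.~K., Kim, S.~K. and Owen, A.~B. (2009). Properties of balanced permutations. \emph{Journal of Computational Biology} 16, 625--638.

\bibitem[Zinovev(2026)]{zinovev}
Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

\end{thebibliography}

\end{document}
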